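# A Short Proof of the Three-Line Theorem for Conditional Value-at-Risk under Constraint on Expected Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the solution, due to Li and Xu, of the problem

$$\inf_X CVaR_\lambda(X)\quad\text{subject to}\quad E[X]\ge z,\quad \tilde E[X]=x_r,\quad x_d\le X\le x_u\ a.s.$$

Here $-\infty<x_d<x_r<x_u\le\infty$, and $P$ and $\tilde P$ are equivalent probability measures whose Radon-Nikodým derivative $\rho=d\tilde P/dP$ has a continuous distribution. When $x_u<\infty$, the optimal payoff is obtained by averaging the payoff of highest return over a superlevel set of one concave function of $\rho$. The intermediate value theorem selects the level, and one pointwise inequality proves optimality and uniqueness. The same inequality treats $x_u=\infty$ and, for $x_u<\infty$, the associated expected shortfall problem. The original statements need two corrections, which we supply. For $x_u<\infty$, an optimal solution exists whenever the problem is feasible. For $x_u=\infty$, the original description of a binding return constraint holds only when $\operatorname{ess\,inf}\rho=0$.

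**Key Words:** Conditional Value-at-Risk, expected shortfall, portfolio selection, Neyman-Pearson problem

**JEL Classification:** G11, G32, C61

**Mathematics Subject Classification (2020):** 91G10, 91G70, 90C25

## 1 Introduction to the Main Problem

Li and Xu [9], [10] studied the Markowitz problem in a complete market with Conditional Value-at-Risk (CVaR) in place of variance. Replication turns this into a static choice of terminal payoff, and their theorems, like ours, concern the static problem.

Fix $0<\lambda<1$ and $-\infty<x_d<x_r<x_u\le\infty$. Write $E$ and $\tilde E$ for expectation under the physical measure $P$ and the pricing measure $\tilde P$.

**Assumption 1.1** *The measures $P$ and $\tilde P$ are equivalent, and $\rho=d\tilde P/dP$ has a continuous distribution.*

This assumption is in force throughout, and random variables that agree almost surely are identified. As in Rockafellar and Uryasev [12], for $X$ bounded below,

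$$CVaR_\lambda(X)=\frac1\lambda\min_{y\in\mathbb R}\big(E[(y-X)^+]-\lambda y\big).\tag{1}$$

The minimum is attained because the function of $y$ is convex with limiting slopes $-\lambda$ and $1-\lambda$. Call $X$ *admissible* if $x_d\le X\le x_u$ and $\tilde E[X]=x_r$, and *feasible* if in addition $E[X]\ge z$. The **Main Problem** is

$$\inf\{CVaR_\lambda(X): X\text{ feasible}\}.\tag{2}$$

Li and Xu divide it into two steps.

**Step 1: Minimization of Expected Shortfall**

$$v(x)=\inf\{E[(x-X)^+]: X\text{ feasible}\}.\tag{3}$$

**Step 2: Minimization of Conditional Value-at-Risk**, that is, of $(v(x)-\lambda x)/\lambda$ over $x\in\mathbb R$.

Without the return constraint, Step 1 was solved by Föllmer and Leukert [2], and Step 2 by Schied [14], Sekine [15] and Li and Xu [8]. The main theorem of [9], Theorem 2.15 there, says that for finite $x_u$ a binding return constraint leads to a **Three-Line Configuration**

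$$X=x_d\mathbb I_A+x\mathbb I_B+x_u\mathbb I_D,\qquad A=\{\rho>a\},\quad B=\{b\le\rho\le a\},\quad D=\{\rho<b\},\tag{4}$$

whose parameters solve

$$\begin{aligned}
x_dP(A)+xP(B)+x_uP(D)&=z, &&\text{(return constraint)}\\
x_d\tilde P(A)+x\tilde P(B)+x_u\tilde P(D)&=x_r, &&\text{(capital constraint)}\\
P(A)+\frac{\tilde P(B)-bP(B)}{a-b}&=\lambda. &&\text{(Euler condition)}
\end{aligned}\tag{5}$$

If $a=b$, we read the Euler condition as $P(A)=\lambda$.

The proof in [9] solves Step 1 for every $x$, compares five ranges of $x$, differentiates $v$ through the implicitly defined thresholds, and relies on the results of [8]. Gao, Zhou, Li and Cao [4] also fix $x$ first. They establish the existence of two Lagrange multipliers, assuming that $\rho$ has a continuous density, and then optimize over $x$. Lelong, Maume-Deschamps and Thevenot [7] take the same route for a related problem.

Our proof does not pass through Step 1. It starts from the observation that, for $b<a$, the Euler condition says

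$$H(a)=H(b),\qquad\text{where}\quad H(s)=E[\min(\rho,s)]-\lambda s,\quad s\in\mathbb R.\tag{6}$$

The function $H$ is concave and does not involve $x$, $z$, the capital or the bounds. Each of its levels supplies both thresholds. Averaging the payoff of highest return between these thresholds then satisfies the capital constraint and both bounds automatically. Only the return constraint remains, and it is one continuous equation in one unknown. We need neither the differentiability of $v$ nor any duality or compactness theorem, and the results without return constraint follow from the same argument.

Not all of [9] can be proved as printed. Part 2 of its Theorem 2.15 is false, and parts 2 and 4 of its Theorem 2.17 require $\operatorname{ess\,inf}\rho=0$. We prove corrected versions of these parts, and all other assertions of Theorems 2.10, 2.15 and 2.17 of [9], with the above reading of (5) at $a=b$. Remarks 2.8 and 2.10 give the correspondence.

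Several ingredients are borrowed.

- The configurations, the system (5) and the multiplier $(\rho-b)/(a-b)$ are from [9].
- The bound $t^+\ge qt$ for $0\le q\le1$ is the easy half of the dual representation of CVaR; see Föllmer and Schied [3]. Sekine [15] and Rudloff [13] combine such representations with the Neyman-Pearson lemma.
- Our $q$ is a censored likelihood ratio, as in Huber [6], and averaging over an interval resembles the ironing of Myerson [11].
- For $x_u=\infty$, approaching the infimum by buying a cheap lottery appears in [9] and in He, Jin and Zhou [5]. Problems without upper bound are studied for weighted Value-at-Risk in [5] and in Cherny [1], and we claim no priority for the formulas in that case.

Section 2 states the results, Section 3 proves them, and Section 4 mentions future work.

## 2 Solution to the Main Problem

Put $m=\operatorname{ess\,inf}\rho$. The first two lemmas serve for both finite and infinite $x_u$.

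**Lemma 2.1** *The function $H$ is concave and has a maximum $h>H(m)=(1-\lambda)m$. For $c\le h$, the set $\{H\ge c\}$ is an interval $[b_c,a_c]$ with $H(b_c)=H(a_c)=c$. Let $A_c,B_c,D_c$ be the corresponding sets in (4).*

1. *The number $b_c$ has the sign of $c$, and $b_c=c/(1-\lambda)$ for $c\le H(m)$.*
2. *$P(B_c)>0$ for $c<h$, while $P(B_h)=0$ and $P(A_h)=\lambda$.*
3. *For every event $G$, both $P(G\cap B_c)$ and $\tilde P(G\cap B_c)$ are continuous in $c$.*

**Lemma 2.2 (Comparison)** *Let $Y$ be an admissible Three-Line Configuration with real parameters $b<a$ and $x\in[x_d,x_u]$. If $x_u=\infty$, assume $0\le b\le m$ and omit the null set $D$. For admissible $X$ put*

$$\Delta(X)=\frac{b}{a-b}\big(E[X]-E[Y]\big),$$

*understood as $0$ when $b=0$.*

1. *$E[(x-X)^+]\ge E[(x-Y)^+]+\Delta(X)$.*
2. *The Euler condition is equivalent to $H(a)=H(b)$. When it holds,*

$$CVaR_\lambda(Y)=\frac1\lambda\big((x-x_d)P(A)-\lambda x\big),\tag{7}$$

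*and $CVaR_\lambda(X)\ge CVaR_\lambda(Y)+\Delta(X)/\lambda$, with equality only for $X=Y$.*

When $D$ is null, the capital constraint reads $x=x_r+(x-x_d)\tilde P(A)$, and (7) becomes

$$CVaR_\lambda(Y)=-x_r+\frac1\lambda(x-x_d)\big(P(A)-\lambda\tilde P(A)\big).\tag{8}$$

**Definition 2.3** *Let $a^*=a_0$ be the positive zero of $H$, and put*

$$A^*=\{\rho>a^*\},\qquad x^*=\frac{x_r-x_d\tilde P(A^*)}{1-\tilde P(A^*)},\qquad X^*=x_d\mathbb I_{A^*}+x^*\mathbb I_{(A^*)^c}.$$

Since

$$H(a)=1-\tilde P(A)-a\big(\lambda-P(A)\big),\tag{9}$$

the number $a^*$ solves the equation $\frac1a=\frac{\lambda-P(A)}{1-\tilde P(A)}$ used in [9]. If $\operatorname{ess\,sup}\rho\le1/\lambda$, then $H(1/\lambda)=0$. In that case $a^*=1/\lambda$, the set $A^*$ is null, and $X^*=x_r$.

### 2.1 Case: $x_u<\infty$

We use the Neyman-Pearson lemma in the following form.

**Lemma 2.4** *For real $l\le x_r\le u$ with $l<u$, let $W_{l,u}=l\,\mathbb I_{\{\rho\ge s\}}+u\,\mathbb I_{\{\rho<s\}}$, where $s\in[0,\infty]$ is chosen so that $\tilde E[W_{l,u}]=x_r$. Then $W_{l,u}$ is the unique maximizer of $E[X]$ subject to $l\le X\le u$ and $\tilde E[X]=x_r$.*

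**Definition 2.5** *Put $\bar X=W_{x_d,x_u}$ and $\bar z=E[\bar X]$. Fix a threshold $\bar a\in(0,\infty)$ for $\bar X$, and let $\bar A=\{\rho>\bar a\}$ and $\bar D=\{\rho<\bar a\}$. Put $z^*=\bar z$ if $H(\bar a)\le0$, and $z^*=E[X^*]$ otherwise. Finally, put $W_x=W_{x,x_u}$ for $x\in[x_d,x_r]$ and $W_x=W_{x_d,x}$ for $x\in[x_r,x_u]$.*

By Lemma 2.4, the problem is feasible exactly when $z\le\bar z$, and $\bar X$ is the only feasible payoff when $z=\bar z$. By (9), the condition $H(\bar a)\le0$ is the condition $\frac1{\bar a}\le\frac{\lambda-P(\bar A)}{1-\tilde P(\bar A)}$ of [9]. If $\operatorname{ess\,sup}\rho\le1/\lambda$, then $0<\bar a<a^*$, so $H(\bar a)>0$ and $z^*=x_r$.

**Theorem 2.6 (Solution to Step 1)** *Let $x_u<\infty$ and $z\in[x_r,\bar z]$. The equation $E[W_x]=z$ has exactly one solution $x_{z1}$ in $[x_d,x_r]$ and exactly one solution $x_{z2}$ in $[x_r,x_u]$. Problem (3) is solved as follows.*

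- *For $x\le x_{z1}$, we have $v(x)=0$, and the optimal payoffs are the feasible $X\ge x$.*
- *For $x_{z1}<x<x_{z2}$, some Three-Line Configuration with middle value $x$ satisfies the first two equations of (5). It is optimal, and $v(x)=(x-x_d)P(A)$.*
- *For $x_{z2}\le x\le x_u$, the payoff $W_x=x_d\mathbb I_A+x\mathbb I_{A^c}$ is optimal, and $v(x)=(x-x_d)P(A)$.*
- *For $x\ge x_u$, the payoff $\bar X$ is optimal, and $v(x)=x-\bar z$.*

The next theorem is the main result. Its proof does not use Theorem 2.6.

**Theorem 2.7 (Solution to Step 2)** *Let $x_u<\infty$ and $z\le\bar z$. The Main Problem has a unique optimal solution.*

1. *Suppose $\operatorname{ess\,sup}\rho\le1/\lambda$ and $z\le x_r$. The solution is $X=x_r$, with risk $-x_r$.*

2. *Suppose $\operatorname{ess\,sup}\rho>1/\lambda$ and $z\le z^*$. If $H(\bar a)\le0$, the solution is $\bar X$, and*
$$CVaR_\lambda(\bar X)=-x_r+\tfrac1\lambda(x_u-x_d)\big(P(\bar A)-\lambda\tilde P(\bar A)\big).$$
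*Otherwise the solution is $X^*$, and*
$$CVaR_\lambda(X^*)=-x_r+\tfrac1\lambda(x^*-x_d)\big(P(A^*)-\lambda\tilde P(A^*)\big).$$

3. *Suppose $z^*<z\le\bar z$, with no condition on $\operatorname{ess\,sup}\rho$. The system (5) has a solution with $0<b^{**}\le a^{**}$ and $x^{**}\in[x_d,x_u]$, where $a^{**}=b^{**}$ is possible only if $z=\bar z$. For every such solution, the configuration $X^{**}$ given by (4) is optimal, and*
$$CVaR_\lambda(X^{**})=\tfrac1\lambda\big((x^{**}-x_d)P(A^{**})-\lambda x^{**}\big).$$

**Remark 2.8** Theorem 2.6 is Theorem 2.10 of [9]. Theorem 2.7 contains parts 1, 3 and 4 of Theorem 2.15 of [9].

The remaining part 2 asserts that, if $\operatorname{ess\,sup}\rho\le1/\lambda$ and $x_r<z\le\bar z$, the infimum is $-x_r$ and is not attained. Both assertions fail for every such $z$. The infimum is attained, by part 3 above. It exceeds $-x_r$, because by part 1 the constant $x_r$ is the only admissible payoff with risk at most $-x_r$. The approximating payoffs used in [9] for this case do not respect the bound $x_u$.

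### 2.2 Case: $x_u=\infty$

Now put $z^*=E[X^*]$ and $\bar z=x_d+(x_r-x_d)/m$, with $\bar z=\infty$ if $m=0$. If $m>0$, then $\rho>m$ a.s. gives $E[X]<\bar z$ for every admissible $X$. So we need only consider $z<\bar z$.

For $0\le c\le H(m)$ the set $D_c$ is null, and we define the admissible payoff

$$Y_c=x_d+\frac{x_r-x_d}{\tilde P(B_c)}\,\mathbb I_{B_c}.\tag{10}$$

Thus $Y_0=X^*$. Write $X^\circ$, $a^\circ$ and $z^\circ$ for $Y_c$, $a_c$ and $E[Y_c]$ at $c=H(m)$.

**Theorem 2.9 (Minimization of CVaR when $x_u=\infty$)** *We have $z^*\le z^\circ<\bar z$.*

1. *If $z\le z^*$, the unique optimal solution is $X^*$, with risk given by (8).*
2. *If $z^*<z\le z^\circ$, then $E[Y_c]=z$ for some $c\in(0,H(m)]$. This $Y_c$ is the unique optimal solution, with risk given by (8).*
3. *If $z^\circ<z<\bar z$, there is no optimal solution, and the infimum is*
$$V(z)=-x_d-\frac{x_r-x_d-m(z-x_d)}{\lambda(a^\circ-m)}.$$

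*When $m=0$, we have $z^\circ=z^*$ and $V(z)=CVaR_\lambda(X^*)$.*

**Remark 2.10** For $m=0$ this gives all four parts of Theorem 2.17 of [9], since $X^*=x_r$ when $\operatorname{ess\,sup}\rho\le1/\lambda$. For $m>0$ it gives parts 1 and 3.

Parts 2 and 4 of that theorem say that the infimum remains $CVaR_\lambda(X^*)$ for $z>z^*$. When $m>0$ it is strictly larger. In our case 2 this follows from the uniqueness of $X^*$, and in our case 3 from $V(z)>V(z^\circ)=CVaR_\lambda(X^\circ)$, see (12). The argument in [9] lets $\tilde P(D)/P(D)$ tend to $0$, whereas this ratio is at least $m$.

**Example 2.11** Let $\rho$ be uniform on $(0,2)$, and take $\lambda=\frac12$, $x_d=0$, $x_r=1$ and $x_u=4$. Then $\operatorname{ess\,sup}\rho=1/\lambda$, $\bar a=1$ and $\bar z=2$. On $[0,2]$ we have $H(s)=s(2-s)/4$, so the Euler condition gives $b=1-t$ and $a=1+t$. The capital constraint gives $x=2-t$, and the return is $2-t^2$. For $1<z\le2$ the minimal risk is therefore attained and equals

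$$-1+\big(1-\sqrt{2-z}\big)^2>-x_r.$$

At $z=2$ we must take $a=b=1$, so the convention following (5) is needed.

## 3 Proofs

**Proof of Lemma 2.1.** We have $H(s)=\int_0^s\big(P(\rho>t)-\lambda\big)\,dt$. The integrand is continuous and nonincreasing, equals $1-\lambda$ on $(-\infty,m]$, and tends to $-\lambda$. So $H$ is concave, equals $(1-\lambda)s$ for $s\le m$, and tends to $-\infty$ at both ends. It increases strictly until $P(\rho>s)=\lambda$, is constant while this equality holds, and then decreases strictly. This gives the opening assertions and part 1.

For $c<h$ we have $P(\rho>b_c)>\lambda>P(\rho>a_c)$, and for $c=h$ both probabilities equal $\lambda$. This gives part 2.

Each level below $h$ is taken at two points, and $B_h$ is null. Hence $H(\rho)$ has no atoms, which gives part 3 because $B_c=\{H(\rho)\ge c\}$. ◇

**Proof of Lemma 2.2.** Put

$$\ell=\frac{\rho-b}{a-b},\qquad q=\frac{\min(\rho,a)-\min(\rho,b)}{a-b}\in[0,1].$$

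On $A$ we have $q=1<\ell$ and $Y\le X$. On $B$ we have $q=\ell$. On $D$ we have $q=0>\ell$ and $Y\ge X$. Also $(x-Y)^+=q(x-Y)$ everywhere. Hence, for every real $y$,

$$(y-X)^+-(x-Y)^+\ \ge\ q(y-x)+q(Y-X)\ \ge\ q(y-x)+\ell(Y-X).\tag{11}$$

All terms are integrable: if $x_u=\infty$, then $\rho X$ is integrable and $0\le b\le\rho$. Since $\tilde E[X]=\tilde E[Y]$, we have $E[\ell(Y-X)]=\Delta(X)$. Taking expectations with $y=x$ proves part 1.

The left side of the Euler condition is $E[q]$, and $E[q]-\lambda=(H(a)-H(b))/(a-b)$. This proves the equivalence. When $E[q]=\lambda$, (11) gives

$$E[(y-X)^+]-\lambda y\ \ge\ E[(x-Y)^+]-\lambda x+\Delta(X)\qquad\text{for all }y.$$

The choice $X=Y$ shows that $y=x$ attains the minimum in (1) for $Y$, which is (7). For general $X$, take $y$ attaining the minimum in (1) to get the stated inequality.

If equality holds, both inequalities in (11) are a.s. equalities for this $y$. The second forces $X=Y$ on $A\cup D$. The first forces $X=y$ on $B$, where $0<q<1$ a.s. The capital constraint then gives $X=Y$ on $B$ too. ◇

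**Proof of Lemma 2.4.** The threshold $s$ exists by Assumption 1.1. If $x_r\in\{l,u\}$, the constant $x_r$ is the only candidate. Otherwise $0<s<\infty$. The variable $(s-\rho)(W_{l,u}-X)$ is then nonnegative, has mean $s(E[W_{l,u}]-E[X])$, and vanishes a.s. only if $X=W_{l,u}$. ◇

**Proof of Theorem 2.6.** The sets $\{\rho<s\}$ are nested and $P\ll\tilde P$, so $P(\rho<s)$ is a continuous function of $\tilde P(\rho<s)$. For $W_{l,u}$ the latter equals $(x_r-l)/(u-l)$. Thus $E[W_x]$ is continuous in $x$. It equals $\bar z$ at $x_d$ and $x_u$, and $x_r$ at $x_r$. It increases strictly as $x$ moves away from $x_r$, by Lemma 2.4, since the interval $[l,u]$ grows and the unique maximizer changes. So $x_{z1}$ and $x_{z2}$ are well defined, and $E[W_x]<z$ exactly when $x_{z1}<x<x_{z2}$.

For $x\le x_{z1}$, the payoff $W_{x_{z1}}$ is feasible and has no shortfall. For $x\ge x_u$, the objective is $x-E[X]$, and Lemma 2.4 applies. For $x_{z2}\le x\le x_u$, the payoff $W_x$ is feasible. It has no shortfall if $x=x_r$, and otherwise it is optimal by Lemma 2.2(1) with $b=0$.

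Let $x_{z1}<x<x_{z2}$. For $t\ge0$ choose $b\le\bar a\le a$ with

$$(x-x_d)\tilde P(\bar a<\rho\le a)=(x_u-x)\tilde P(b\le\rho<\bar a)=t,$$

up to the first value $t_1$ at which $A$ or $D$ is null. The configuration (4) has the same price as $\bar X$, so it is admissible. Its mean is continuous in $t$, equals $\bar z\ge z$ at $t=0$, and equals $E[W_x]<z$ at $t=t_1$. Hence its mean is $z$ for some $t<t_1$. If $t=0$, it is the only feasible payoff $\bar X$. If $t>0$, then $0<b<a<\infty$, and it is optimal by Lemma 2.2(1). ◇

**Proof of Theorem 2.7.** For $c\le H(\bar a)$, replace $\bar X$ on $B_c$ by its $\tilde P$-average there:

$$Y_c=\bar X\,\mathbb I_{B_c^c}+y_c\,\mathbb I_{B_c},\qquad y_c=\tilde E[\bar X\mid B_c].$$

If $c=h$, the set $B_c$ is null and we put $y_c=x_d$. Averaging preserves the price and the bounds, so $Y_c$ is admissible. Since $b_c\le\bar a\le a_c$, it is the Three-Line Configuration with parameters $(a_c,b_c,y_c)$. It satisfies the Euler condition, because $H(a_c)=H(b_c)$ and $P(A_h)=\lambda$.

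The mean $E[Y_c]$ is continuous in $c$. For $c<h$ this follows from Lemma 2.1(2) and (3), and at $c=h$ from $|E[Y_c]-\bar z|\le(x_u-x_d)P(B_c)$. At $c=H(\bar a)$ we have $Y_c=\bar X$: either $B_c$ is null, or $\bar a$ is an endpoint of $[b_c,a_c]$ and $\bar X$ is constant on $B_c$.

*Parts 1 and 2.* Take $c=\min(0,H(\bar a))$, so that $c<h$. If $H(\bar a)>0$, then $b_c=0$ and $Y_c=X^*$. If $H(\bar a)\le0$, then $b_c\le0$, $a_c=\bar a$, $y_c=x_u$, and $Y_c=\bar X$ has the highest mean. In both cases $E[Y_c]=z^*$, and $\Delta(X)\ge0$ for every admissible $X$. By Lemma 2.2, $Y_c$ is the unique admissible payoff of least risk, and its risk is given by (8). It is feasible for $z\le z^*$. Part 1 is the case $X^*=x_r$.

*Part 3.* Here $H(\bar a)>0$, and $E[Y_c]$ runs continuously from $z^*$ to $\bar z$ as $c$ runs from $0$ to $H(\bar a)$. Choose $c>0$ with $E[Y_c]=z$. Then $b_c>0$, and $(a_c,b_c,y_c)$ solves (5).

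Consider any solution of (5) with $0<b\le a$ and $x\in[x_d,x_u]$. If $b<a$, then $\Delta(X)\ge0$ for every feasible $X$, and Lemma 2.2 gives optimality, uniqueness and (7). If $a=b$, the configuration is $\bar X$, so $z=\bar z$ and no other payoff is feasible. In that case $P(\bar A)=\lambda$, and (1) gives $CVaR_\lambda(\bar X)=-x_d$, which agrees with (7). ◇

**Proof of Theorem 2.9.** Subtracting $x_d$ from all payoffs, we may assume $x_d=0$. For $0\le c\le H(m)$, the payoff (10) satisfies the hypotheses of Lemma 2.2(2). Its mean $x_r/E[\rho\mid\rho\le a_c]$ is continuous and nondecreasing in $c$, and is less than $\bar z$. So $z^*\le z^\circ<\bar z$.

In part 1, apply Lemma 2.2 to $Y_0$, for which $\Delta=0$. In part 2, choose $c$ by the intermediate value theorem and apply Lemma 2.2 to $Y_c$, for which $\Delta\ge0$ on feasible payoffs.

For part 3, let $x$, $A$ and $B$ belong to $X^\circ$, whose lower threshold is $b=m$. By (7) and the Euler condition,

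$$\lambda\,CVaR_\lambda(X^\circ)=x\big(P(A)-\lambda\big)=-\frac{x\tilde P(B)-mxP(B)}{a^\circ-m}=-\frac{x_r-mz^\circ}{a^\circ-m}=\lambda V(z^\circ).\tag{12}$$

A feasible $X$ differs from $X^\circ$, since $z>z^\circ$. Lemma 2.2 therefore gives

$$CVaR_\lambda(X)>V(z^\circ)+\frac{m(z-z^\circ)}{\lambda(a^\circ-m)}=V(z).$$

To approach this bound, take $k>m$ with $kz<x_r$, and put

$$L_k=\frac{x_r\,\mathbb I_{\{\rho<k\}}}{\tilde P(\rho<k)},\qquad \theta_k=\frac{x_r-kz}{x_r-kz^\circ}\in(0,1),\qquad X_k=\theta_kX^\circ+(1-\theta_k)L_k.$$

The payoff $L_k$ is admissible and $E[L_k]\ge x_r/k$. So $X_k$ is admissible and

$$E[X_k]\ge\theta_kz^\circ+(1-\theta_k)\frac{x_r}{k}=z.$$

By (1), CVaR is nonincreasing and positively homogeneous. Since $X_k\ge\theta_kX^\circ$, we get $CVaR_\lambda(X_k)\le\theta_kV(z^\circ)$, which tends to $V(z)$ as $k\downarrow m$.

Finally, if $m=0$, then $X^\circ=X^*$ and $V$ is constant, so the last assertion follows from (12). ◇

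## 4 Future Work

If $\rho$ has atoms, the function $H$ remains concave and (11) remains valid. The bands $B_c$ then jump, however, and the atoms at their ends would have to be split. We have not treated that case. It would also be interesting to know whether a similar averaging construction describes the solution for mixtures of CVaR at several levels.
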